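\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\script}[1]{\mathcal{#1}}

\begin{document}

\title{Concealment-Proof Peer-to-Peer Scheduling\\ in Mobile Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies wireless peer-to-peer scheduling when users can hide
cached files or understate their outgoing channels. Users care only about
their own downloads and cannot claim links they do not have. Tit-for-tat
constraints do not deter concealment: under proportional fairness, one of
$K$ users can multiply its rate by $K/3$. For smooth, increasing, strictly
concave utilities and matroid interference, which includes cell-partitioned
networks, we give a rule without payments under which concealment never pays
and every user receives at least half of its utility-optimal rate. The
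fraction $1/2$ is best possible. An online version needs no mobility
statistics. It lets each user conceal links inside a private simulation of
the network, and on every sample path it delivers half of what the user
obtains there, plus a bounded surplus. For general interference and
proportional fairness, the best fraction falls to $\Theta(1/\sqrt{K})$.
\end{abstract}

\section{Introduction}

Consider $K$ mobile users who download files from access points and from one
another's caches. A controller schedules the transmissions to maximize a sum
of concave utilities of the download rates. Neely \cite{neely-mobile} solves
this problem with a drift-plus-penalty algorithm. To encourage participation,
he imposes a \emph{tit-for-tat constraint} that ties each user's download
rate to its upload rate.

The controller learns what is in a cache only from its owner. A user who
denies having a file removes a transmission that would have competed with its
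own downloads for airtime. The tit-for-tat constraint gives the user a reason
to reveal enough to pay for those downloads, but not to reveal the rest. This
paper asks whether a scheduler can make it safe to reveal \emph{everything},
and what fraction of its optimal rate each user can then be promised. We
assume throughout that users care only about their own downloads, that they
can hide links but cannot invent them, and that no payments are made.

The answer has four parts.
\begin{itemize}
\item Tit-for-tat does not suffice. For all exchange ratios in $[0,1]$ and
all free rates, a user of the proportionally fair scheduler can gain a factor
$K/3$ by hiding files, while $K-2$ others lose all service
(Lemma~\ref{lem:tft}).

\item Suppose the link sets that can be active together form a matroid, as
they do in the cell-partitioned network of \cite{neely-mobile}. For smooth,
increasing, strictly concave utilities, there is a rule under which
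concealment never pays and every user gets at least half of its optimal rate.
No larger fraction is possible, even with two users
(Theorems~\ref{thm:half} and~\ref{thm:converse}).

\item For the same networks, and concave non-decreasing utilities of bounded
slope, an online algorithm gives each user a private simulated network in
which it may conceal as it likes. On every sample path, the real network
delivers half of each user's simulated downloads, plus a bounded surplus.
Given the declarations of the others, concealing for real is then worth only
a bounded number of packets over the entire horizon
(Theorem~\ref{thm:path}).

\item Some restriction on interference is needed. For proportional fairness
and arbitrary activation sets, the best fraction is $\Theta(1/\sqrt{K})$.
This loss already occurs when each device can use only one link at a time
(Theorem~\ref{thm:general}).
\end{itemize}

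The positive results for matroids rest on one fact. Let each user pick the
concealment that is best for itself, assuming nobody else conceals. The $K$
resulting rates come from $K$ different networks, and a single one of them
can be $K$ times the user's optimal rate. Nevertheless, twice the airtime is
enough to deliver all of them at once.

Prior work in \cite{neely-mobile}\cite{neely-golubchik} optimizes utility
under tit-for-tat constraints and takes the caches as known. Strategic
clients are known to exploit the tit-for-tat of BitTorrent \cite{piatek}, and
truthful reporting in device-to-device streaming is studied through a mean
field game in \cite{li-d2d}. Our per-user benchmark, and the use of discarded
resources in place of payments, follow Cole, Gkatzelis, and Goel \cite{cole}.
Their truthful mechanism gives every agent $1/e$ of its proportionally fair
value. There a report describes the agent's own preferences, whereas here it
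determines what the \emph{other} users can receive. Hiding is also the issue
in kidney exchange, where Ashlagi et al.\ \cite{ashlagi} obtain half of the
optimal total number of matches.

The closest results come from auctions with interdependent values. If each
bidder's value can be lowered by at most $d$ bidders, a $1/(d+1)$ fraction of
the total welfare is achievable, and this is tight. This is due to Eden,
Goldner, and Zheng \cite{eden-single} for one item, and to Eden, Feldman,
Mauras, and Mohan \cite{eden-matroid} for matroids. We borrow their idea of
solving one modified problem per participant. The final count in our
Lemma~\ref{lem:merge} and our two-user converse also parallel theirs. That
setting has a single decision and a linear objective. With concave utilities
or queues, hiding one link can change the weight of every link in every
topology state, so their hypothesis fails for constant $d$. The new step here
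is to serve each user from the modified problem in which its weight is
\emph{smallest}, which need not be its own. This gives a guarantee for every
user rather than for the total, and it can be carried out slot by slot.
Letting participants hand their manipulations to the mechanism is an idea of
Nisan and Ronen \cite{nisan-ronen}.

\section{Basic Model}

Let $\script{N}$ be the set of devices and
$\script{K}=\{1,\ldots,K\}\subseteq\script{N}$ the set of users. The other
devices are access points. As in \cite{neely-mobile}, each user wants one
file of infinite length. A \emph{link} is a pair $e=(n,k)$ with
$n\in\script{N}$, $k\in\script{K}$, and $n\neq k$. Let $\script{E}$ be the
set of links.

On slot $t\in\{0,1,2,\ldots\}$ the network is in a topology state
$\omega(t)$ from a finite set $\Omega$. Each state $\omega$ has a non-empty
family $\script{I}(\omega)$ of link sets that can be active together. This
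family is closed under taking subsets and is known to the controller. An
active link $e=(n,k)$ carries $S_e(\omega)\geq0$ packets per slot, where
$S_e(\omega)=0$ if $n$ is out of range or lacks the file of user $k$. We call
$S=(S_e(\omega))$ the \emph{rate table}.

Let $\script{P}(\omega)$ be the convex hull of the indicator vectors of the
sets in $\script{I}(\omega)$. On each slot the controller chooses an
\emph{airtime vector} $z\in\script{P}(\omega(t))$ and realizes it by time
sharing.\footnote{If a slot cannot be divided, draw one activation set with
mean $z$. Packet counts below are then sums of conditional means. They differ
from the realized counts by a martingale with bounded increments, so time
averages are unchanged with probability 1.} For a vector $s$ of link rates,
user $k$ then receives
\[ x_k[s,z]=\sum_{n\neq k}s_{nk}z_{nk}. \]

If the states have steady state probabilities $\pi(\omega)>0$, the achievable
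time average download rates form the set
\[ \Lambda(S)=\Big\{\sum_{\omega}\pi(\omega)\,x[S(\omega),z(\omega)]
 \;:\; z(\omega)\in\script{P}(\omega)\Big\}. \]
The sets $\script{P}(\omega)$ and $\Lambda(S)$ are compact and convex. They
are also \emph{down-closed}, meaning that coordinates can be lowered to any
non-negative values. If $S'\leq S$ entrywise, then
$\Lambda(S')\subseteq\Lambda(S)$.

\subsection{Example Network Structure}

The network has \emph{matroid interference} if every $\script{I}(\omega)$ is
the family of independent sets of a matroid on $\script{E}$. The main example
is the cell-partitioned network of \cite{neely-mobile}. There, users can send
only within their current subcell, each subcell supports one user-to-user
transmission at a time, and each access point serves one user at a time on an
orthogonal channel. The usable links thus split into groups with at most one
active link per group, which defines a partition matroid. It remains one if a
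group can support any fixed number of links.

\subsection{Optimization Objective}

User $k$ has a utility function $\phi_k$. Call the utilities \emph{regular}
if each is increasing, strictly concave, and continuously differentiable on
$[0,\infty)$, as $\ln(1+\nu_kx)$ is for $\nu_k>0$. We also count proportional
fairness, $\phi_k=\ln$ for all $k$, as regular. In that case the objective
includes only the \emph{reachable} users, namely those with $x_k>0$ for some
$x\in\Lambda(S)$. Let $x^*(S)$ be the unique solution of
\begin{eqnarray}
\mbox{Maximize:} & \sum_{k}\phi_k(x_k) \label{eq:p0}\\
\mbox{Subject to:} & x\in\Lambda(S). \label{eq:p1}
\end{eqnarray}

Write $S'\preceq_kS$ if $S'\leq S$ and the two agree on all links whose
sender is not $k$. The same notation is used for the rate vectors of a single
slot. These are the \emph{concealments} available to user $k$. They include
hiding any set of files, and understating outgoing channels in any set of
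states. Access points do not conceal, and a declared link works when it is
scheduled.

A \emph{rule} assigns rates $\rho(S)\in\Lambda(S)$ to every declared table
$S$. It is
\begin{itemize}
\item \emph{concealment-proof} if $\rho_k(S)\geq\rho_k(S')$ whenever
$S'\preceq_kS$;
\item \emph{$c$-fair} if $\rho_k(S)\geq c\,x_k^*(S)$ for all $k$ and $S$.
\end{itemize}
The first property makes full declaration a dominant strategy. The second is
required for every table because the controller cannot tell a hidden file
from a missing one. When $\phi_k(0)=0$ for all $k$, concavity shows that a
$c$-fair rule also earns at least a fraction $c$ of the optimal utility.

\subsection{Concealment Under Tit-for-Tat}

Let $y_k$ be the time average upload rate of user $k$. The scheduler of
\cite{neely-mobile} adds to \eqref{eq:p0}--\eqref{eq:p1} the constraints
\begin{equation}\label{eq:tft}
\alpha_kx_k\leq\beta_k+y_k\quad\forall k\in\script{K}.
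\end{equation}

\begin{lem}\label{lem:tft}
Let $K\geq4$ and $\phi_k=\ln$. There is a static network with one subcell for
which the following holds for all $\alpha_k\in[0,1]$ and $\beta_k\geq0$. The
solution of \eqref{eq:p0}--\eqref{eq:tft} gives user 1 rate $1/K$ and gives
every user a positive rate. By hiding files, user 1 obtains rate at least
$1/3$, and $K-2$ users obtain nothing.
\end{lem}

\begin{IEEEproof}
Let the users want distinct files, and put $m=K-2$. Set $S_{j1}=1$ for
$j\geq2$, $S_{12}=1/2$, and $S_{1j}=1/(2m)$ for $j\geq3$. All other rates are
zero. Without \eqref{eq:tft}, the optimum gives each receiver airtime $1/K$,
so that
\[ x_1=\frac1K,\qquad x_2=\frac1{2K},\qquad x_j=\frac1{2mK}\quad(j\geq3). \]
Since $\sum_{j\geq2}x_j=x_1$, each user $j\geq2$ can supply exactly $x_j$ of
the download of user 1. Then $y_k=x_k$ for all $k$, so these rates are also
optimal under \eqref{eq:tft}.

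Now let user 1 hide the files of users $3,\ldots,K$. Only users 1 and 2 are
reachable, and $x_1+2x_2\leq1$. An exchange between them at rates
$x_1=x_2=1/3$ satisfies \eqref{eq:tft}. The new optimum therefore has
$x_1(1-x_1)/2\geq x_1x_2\geq1/9$, which forces $x_1\geq1/3$.
\end{IEEEproof}

\section{The Optimal Fraction}

Define the best rate that user $k$ can extract from
\eqref{eq:p0}--\eqref{eq:p1} by concealment:
\begin{equation}\label{eq:xhat}
\hat{x}_k(S)=\sup\{x_k^*(S') : S'\preceq_kS\}.
\end{equation}
A concealment-proof $c$-fair rule satisfies
$\rho_k(S)\geq\rho_k(S')\geq c\,x_k^*(S')$ for all $S'\preceq_kS$. Hence
\begin{equation}\label{eq:necessary}
\rho(S)\geq c\,\hat{x}(S).
\end{equation}
Conversely, the function $c\,\hat{x}$ has both properties, because
$\preceq_k$ is transitive and reflexive. The whole question is therefore
whether $c\,\hat{x}(S)$ lies in $\Lambda(S)$ for all $S$.

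\subsection{Merging Max-Weight Schedules}

The next lemma concerns a single slot and $m$ copies of the network. The
copies may have completely unrelated user weights.

\begin{lem}\label{lem:merge}
Let $\script{P}$ be the convex hull of the independent sets of a matroid on
$\script{E}$, and let $s$ be a rate vector. For each $i\in\{1,\ldots,m\}$,
let $0\leq s^i\leq s$, let $w_k^i\geq0$ for $k\in\script{K}$, and let $z^i$
maximize $\sum_kw_k^i\,x_k[s^i,z]$ over $z\in\script{P}$. Let $i(k)$ be the
smallest index $i$ that minimizes $w_k^i$. Suppose that for every link
$e=(n,k)$, at most $d$ indices $i$ satisfy $s_e^i<s_e^{i(k)}$. Define
\begin{equation}\label{eq:merge}
\bar{z}_e=\frac{s_e^{i(k)}z_e^{i(k)}}{(d+1)\,s_e}\qquad\mbox{for }e=(n,k),
\end{equation}
with $\bar{z}_e=0$ if $s_e=0$. Then $\bar{z}\in\script{P}$, and
\[ x_k[s,\bar{z}]=\frac{x_k[s^{i(k)},z^{i(k)}]}{d+1}
\quad\forall k\in\script{K}. \]
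\end{lem}

\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

For intuition, take one subcell, let $d=1$, and ignore ties. Call the largest
weighted link rate in a copy the \emph{price} of the subcell in that copy.
Suppose link $(n,k)$ wins the subcell in copy $i(k)$. In every other copy,
user $k$ has a larger weight, and in all but one of them the link is at least
as fast. So at most one copy has a lower price than copy $i(k)$. Only the two
cheapest copies can therefore make a claim on the subcell, however large $m$
is.

\subsection{Achieving One Half}

\begin{thm}\label{thm:half}
With matroid interference and regular utilities,
$\frac12\hat{x}(S)\in\Lambda(S)$ for every table $S$. Hence
$\rho=\frac12\hat{x}$ is a concealment-proof and $\frac12$-fair rule. Under
this rule, a user also cannot gain by lowering the rates of its incoming
links, alone or together with those of its outgoing links.
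\end{thm}

\begin{IEEEproof}
For each $i\in\script{K}$ choose any $S^i\preceq_iS$. Let $x^i=x^*(S^i)$ be
achieved by airtime vectors $z^i(\omega)$, and put $w_k^i=\phi_k'(x_k^i)$.
(Under proportional fairness, if $k$ is unreachable under $S^i$, let $w_k^i$
be a constant larger than the weights of all reachable users in all copies.)
By first-order optimality, $x^i$ maximizes $\sum_kw_k^ix_k$ over
$\Lambda(S^i)$. This linear problem separates over states, so $z^i(\omega)$
maximizes $\sum_kw_k^i\,x_k[S^i(\omega),z]$ over $\script{P}(\omega)$.

The index $i(k)$ of Lemma~\ref{lem:merge} does not depend on $\omega$.
Because $\phi_k'$ is strictly decreasing,
\[ x_k^{i(k)}=\max_ix_k^i\geq x_k^k. \]
A link with sender $n$ has its full rate in every copy except possibly copy
$n$. Thus Lemma~\ref{lem:merge} applies in each state with $d=1$. Averaging
over the states shows that $(\frac12\max_ix_k^i)_{k\in\script{K}}$ lies in
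$\Lambda(S)$, and hence so does $(\frac12x_k^k)_{k\in\script{K}}$. The tables
$S^k$ were chosen independently of each other, so every $x_k^k$ can be made
to approach its supremum in \eqref{eq:xhat}. Since $\Lambda(S)$ is closed, it
contains $\frac12\hat{x}(S)$.

For the last claim, suppose $S^2\leq S^1$ differ only on links into $k$. We
show that $x_k^*(S^2)\leq x_k^*(S^1)$. If not, repeat the above argument with
these two copies. Then $i(k)=2$, so the hypothesis of Lemma~\ref{lem:merge}
holds with $d=0$. The coordinatewise maximum of $x^*(S^1)$ and $x^*(S^2)$
then lies in $\Lambda(S^1)$, which contradicts the optimality of $x^*(S^1)$.

Now let $S'\leq S$ differ from $S$ only on links into or out of $k$, and let
$S''\preceq_kS'$. Restoring the links into $k$ turns $S''$ into a concealment
of $S$ by user $k$, and it does not decrease $x_k^*$. Hence
$\hat{x}_k(S')\leq\hat{x}_k(S)$.
\end{IEEEproof}

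The incentive can be made strict at arbitrarily small cost. Let $o_k(S)$ be
the sum of all declared outgoing rates of user $k$, and multiply $\rho_k(S)$
by $1-\epsilon\exp(-o_k(S))$, where $0<\epsilon<1$. The new rule is
$\frac{1-\epsilon}{2}$-fair, and a user with a positive rate strictly loses
by concealing anything.

\subsection{One Half Is Best Possible}

\begin{thm}\label{thm:converse}
Take a static network with two users in one subcell. For any regular
utilities, a concealment-proof $c$-fair rule has $c\leq1/2$.
\end{thm}

\begin{IEEEproof}
Let $S_{12}=S_{21}=1$, with all other rates zero. A user who hides its file
becomes the only possible receiver, so $\hat{x}_1(S)=\hat{x}_2(S)=1$. The
subcell carries total rate at most 1, and \eqref{eq:necessary} gives
$2c\leq1$.
\end{IEEEproof}

The same example shows that idle airtime is unavoidable. A rule that always
gave a sole receiver the whole subcell would owe rate 1 to both users.

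The bound also covers online algorithms that accept extra messages from the
users, like the one in the next section. Suppose a user who sends no messages
is guaranteed a long-run rate of $c$ times its optimal rate for the declared
table, whatever the other user sends. Suppose also that every strategy can be
replaced by a fully declaring one that does at least as well against every
fully declaring opponent. In the example, each user can secure rate $c$ by
hiding, and hence by some fully declaring strategy. Playing these two
strategies against each other gives $2c\leq1$.

\section{The Dynamic Algorithm}\label{section:alg}

The rule $\frac12\hat{x}$ needs the probabilities $\pi(\omega)$ and a search
over all concealments. It also ignores concealment that changes over time in
response to the queues. This section removes all three difficulties by
leaving the search to the users.

Assume matroid interference. Let $S(t)$ be the vector of rates declared on
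slot $t$, and let $\script{P}(t)=\script{P}(\omega(t))$. Both sequences are
arbitrary, except that no user can receive more than $x^{max}$ packets on a
slot. Assume that each $\phi_k$ is concave, continuous, and non-decreasing on
$[0,x^{max}]$, with right derivative at most $\nu_k<\infty$. Fix a parameter
$V>0$.

\subsection{The Base Algorithm}

The building block is a variant of the drift-plus-penalty algorithm of
\cite{neely-mobile}\cite{neely-book}, without reputation queues. It keeps
virtual queues $Q_k(t)$ with $Q_k(0)=0$. Given rates $s(t)$, it acts as
follows on slot $t$.
\begin{itemize}
\item (Flow control) Set $\gamma_k(t)=g_k(Q_k(t))$, where $g_k(q)$ is the
unique minimizer over $\gamma\in[0,x^{max}]$ of
\begin{equation}\label{eq:flow}
\tfrac12(q+\gamma)^2-V\phi_k(\gamma).
\end{equation}
\item (Transmission) Choose $z(t)\in\script{P}(t)$ to minimize
\begin{equation}\label{eq:trans}
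\sum_k\big(Q_k(t)+\gamma_k(t)-x_k[s(t),z]\big)^2,
\end{equation}
and set $x_k(t)=x_k[s(t),z(t)]$.
\item (Queue update) Set $Q_k(t+1)=Q_k(t)+\gamma_k(t)-x_k(t)$.
\end{itemize}
The usual algorithm linearizes the two quadratics. Keeping them is an
implicit step of the kind used in proximal methods \cite{rockafellar}. Its
purpose here is to obtain parts (a) and (c) of the next lemma.

\begin{lem}\label{lem:base}
(a) The function $g_k(q)$ is non-increasing, and $q+g_k(q)$ is
non-decreasing.

(b) The vector $x(t)$ is uniquely determined, and $0\leq Q_k(t)\leq V\nu_k$
for all $k$ and $t$.

(c) The vector $z(t)$ maximizes $\sum_kQ_k(t+1)\,x_k[s(t),z]$ over
$\script{P}(t)$.
\end{lem}

\begin{IEEEproof}
(a) Let $q<q'$, $\gamma=g_k(q)$, and $\gamma'=g_k(q')$. Write $F_q$ for the
function \eqref{eq:flow}. By strong convexity, each of
$F_q(\gamma')-F_q(\gamma)$ and $F_{q'}(\gamma)-F_{q'}(\gamma')$ is at least
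$\frac12(\gamma-\gamma')^2$. Adding them gives
$(q'-q)(\gamma-\gamma')\geq(\gamma-\gamma')^2$. Hence
$0\leq\gamma-\gamma'\leq q'-q$.

(b) The vector $x(t)$ is the Euclidean projection of $Q(t)+\gamma(t)$ onto
the compact convex set $\{x[s(t),z]:z\in\script{P}(t)\}$, so it is unique.
This set is down-closed. If $Q(t)\geq0$, it follows that
$x(t)\leq Q(t)+\gamma(t)$, and so $Q(t+1)\geq0$. Next,
$\phi_k(\gamma)\leq\phi_k(0)+\nu_k\gamma$ implies $g_k(V\nu_k)=0$. By (a), if
$Q_k(t)\leq V\nu_k$, then $Q_k(t+1)\leq Q_k(t)+\gamma_k(t)\leq V\nu_k$.

(c) This is the first-order condition for the projection, whose residual is
$Q(t+1)$.
\end{IEEEproof}

\subsection{The Sandbox Algorithm}

The controller simulates one copy of the base algorithm for each user $i$,
called the \emph{sandbox} of user $i$. Its variables carry a superscript $i$.
The controller also keeps a queue $Z_k(t)$ for each user, with $Z_k(0)=0$.
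Every slot $t$, it does the following.
\begin{itemize}
\item (Masks) Each user $i$ may submit a \emph{mask} $S^i(t)\preceq_iS(t)$,
chosen in any way. If it submits none, then $S^i(t)=S(t)$.
\item (Simulation) Sandbox $i$ performs one step of the base algorithm with
rates $S^i(t)$.
\item (Delivery) Let $i(k)$ be the smallest index $i$ that minimizes
$Q_k^i(t+1)$, and put
\[ u_k(t)=\min\big[Z_k(t)+\gamma_k^k(t),\;x_k^{i(k)}(t)\big]. \]
The real network delivers $u_k(t)/2$ packets to each user $k$.
\item (Queue update) Set $Z_k(t+1)=Z_k(t)+\gamma_k^k(t)-u_k(t)$.
\end{itemize}

The delivery step is always feasible. By Lemma~\ref{lem:base}(b) and (c),
Lemma~\ref{lem:merge} applies with $w_k^i=Q_k^i(t+1)$ and $d=1$. The airtime
vector \eqref{eq:merge} delivers $x_k^{i(k)}(t)/2$ to each user $k$. Scaling
down the links into $k$ reduces this to $u_k(t)/2$.

Thus a user's own sandbox determines \emph{how much} it receives, while the
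sandbox in which its queue is shortest determines \emph{when}. A mask does
not excuse its owner from uploading, because the masked link is still present
in the other sandboxes. The algorithm is centralized. Its main cost is $K$
convex quadratic programs per slot. In the cell-partitioned network, each has
non-negative variables and one linear constraint per subcell and per access
point.

\section{Algorithm Performance}

The assumptions of Section~\ref{section:alg} remain in force throughout this
section.

\subsection{Bound on the Delivery Queues $Z_k(t)$}

\begin{lem}\label{lem:z}
For all $k$ and $t$, we have $0\leq Z_k(t)\leq\min_iQ_k^i(t)$.
\end{lem}

\begin{IEEEproof}
The claim holds for $t=0$. Suppose it holds on slot $t$. Let
$M=\min_iQ_k^i(t)$, and let $j=i(k)$ be the index used for delivery on this
slot. The two parts of Lemma~\ref{lem:base}(a) give, in turn,
\[ Z_k(t)+\gamma_k^k(t)\leq M+g_k(M)\leq Q_k^j(t)+\gamma_k^j(t). \]
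Since $Q_k^j(t+1)\geq0$, it follows that
\begin{align*}
Z_k(t+1)&=\max\big[Z_k(t)+\gamma_k^k(t)-x_k^j(t),\,0\big]\\
&\leq Q_k^j(t+1)=\min_iQ_k^i(t+1).
\end{align*}
\end{IEEEproof}

\subsection{Guarantees on Every Sample Path}

Define the real downloads of user $k$, and its downloads in its own sandbox,
over the first $T$ slots:
\[ X_k(T)=\frac12\sum_{t=0}^{T-1}u_k(t),\qquad
   Y_k(T)=\sum_{t=0}^{T-1}x_k^k(t). \]

\begin{thm}\label{thm:path}
For all sequences of states, declarations, and masks, and for all $k$ and
$T$,
\begin{equation}\label{eq:sandwich}
\tfrac12Y_k(T)\leq X_k(T)\leq\tfrac12Y_k(T)+\tfrac12V\nu_k.
\end{equation}
Consequently:

(a) A user who submits no masks receives, by every time $T$, at least half of
what the base algorithm gives it on the declared rates. This holds whatever
masks the other users submit.

(b) Fix the states and the declarations of all devices other than $k$. For
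any sequence of declarations and masks of user $k$, there is a sequence of
masks with which user $k$ can declare all of its links in full and have
$X_k(T)$ smaller by at most $V\nu_k/2$, for every $T$. This holds even if the
other users change their masks.
\end{thm}

\begin{IEEEproof}
Summing the updates of $Z_k$ and $Q_k^k$ gives
\[ 2X_k(T)+Z_k(T)=\sum_{t=0}^{T-1}\gamma_k^k(t)=Y_k(T)+Q_k^k(T). \]
Lemmas~\ref{lem:base}(b) and~\ref{lem:z} give
$0\leq Q_k^k(T)-Z_k(T)\leq V\nu_k$. This proves \eqref{eq:sandwich}.

For (a), sandbox $k$ is then the base algorithm run on $S(t)$. For (b), let
user $k$ declare in full and submit as its masks the vectors $S^k(t)$ of the
original run. These are valid masks because $\preceq_k$ is transitive.
Sandbox $k$ has the same input in both runs, so $Y_k(T)$ is the same by
Lemma~\ref{lem:base}(b). Now apply \eqref{eq:sandwich} to each run.
\end{IEEEproof}

Part (b) does not say that masks are useless. A user may profit from them,
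and it must be allowed to, in view of \eqref{eq:necessary}. The point is that
the profit no longer requires withholding a file from anyone, and that it
cannot push another user below the guarantee in (a).

In the cell-partitioned network, the factor $1/2$ can instead be charged to
the user-to-user links alone. Halve the rates of those links in every
sandbox. Apply Lemma~\ref{lem:merge} to them with $d=1$, and separately to
the access point links with $d=0$. The real network can then deliver $u_k(t)$
in full. The same proof gives $Y_k(T)\leq X_k(T)\leq Y_k(T)+V\nu_k$, where
$Y_k$ now refers to the network with halved user-to-user rates.

\subsection{Time Average Rates}

\begin{thm}\label{thm:iid}
Suppose $\omega(t)$ is i.i.d.\ with distribution $\pi$, and the declared
rates are $S(\omega(t))$ for a fixed table $S$. Suppose also that the
utilities are regular and $\sigma$-strongly concave on $[0,x^{max}]$ for some
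$\sigma>0$. Put $B=K(x^{max})^2$. Then, with probability 1, every user $k$
who submits no masks has
\[ \liminf_{T\rightarrow\infty}\frac{X_k(T)}{T}\geq
\frac{x_k^*(S)}{2}-\sqrt{\frac{B}{2\sigma V}}. \]
\end{thm}

\begin{IEEEproof}
By Theorem~\ref{thm:path}(a), it suffices to analyze the base algorithm. We
use the standard drift-plus-penalty argument \cite{neely-book}. Let
$x^*=x^*(S)$ be achieved by $z^*(\omega)$, and put
$\phi^*=\sum_k\phi_k(x_k^*)$. The vectors
$b(t)=x[S(\omega(t)),z^*(\omega(t))]$ are i.i.d.\ with mean $x^*$. Let
$L(t)=\frac12\sum_kQ_k(t)^2$. Comparing $z(t)$ with $z^*(\omega(t))$ in
\eqref{eq:trans} gives
\[ L(t+1)\leq\frac12\sum_k(Q_k(t)+\gamma_k(t))^2
   -\sum_kQ_k(t)b_k(t)+\frac B2. \]
Comparing $\gamma_k(t)$ with $x_k^*$ in \eqref{eq:flow} then gives
\begin{multline*}
L(t+1)-L(t)-V\sum_k\phi_k(\gamma_k(t))\\
\leq B-V\phi^*+\sum_kQ_k(t)\,(x_k^*-b_k(t)).
\end{multline*}
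The last sum is a bounded martingale difference. With probability 1, its time
average tends to zero and the state frequencies tend to $\pi$. Fix such a
sample path.

Let $\bar{x}$ be a limit point of the time averages of $x(t)$. Then
$\bar{x}\in\Lambda(S)$. The queues are bounded, so the time averages of
$\gamma(t)$ tend to $\bar{x}$ along the same subsequence. Averaging the drift
inequality and using Jensen's inequality gives
$\sum_k\phi_k(\bar{x}_k)\geq\phi^*-B/V$. Strong concavity and the optimality
of $x^*$ give
$\sum_k\phi_k(\bar{x}_k)\leq\phi^*-\frac\sigma2\|\bar{x}-x^*\|^2$. Hence
$\bar{x}_k\geq x_k^*-\sqrt{2B/(\sigma V)}$, and halving proves the result.
\end{IEEEproof}

\section{Extension to General Interference}

Now let the families $\script{I}(\omega)$ be arbitrary, subject only to being
closed under taking subsets. A familiar example that is not a matroid is
\emph{node-exclusive} interference, where no two active links may share a
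device. No constant fraction survives in this generality.

\begin{thm}\label{thm:general}
Let $\phi_k=\ln$ for all $k$.

(a) In every network, $\rho=\hat{x}/(2\sqrt{K})$ is a concealment-proof and
$1/(2\sqrt{K})$-fair rule.

(b) For each positive integer $m$, there is a static node-exclusive network
with $K=2m^2$ users in which every concealment-proof $c$-fair rule has
$c\leq\sqrt{8/K}$.
\end{thm}

Adding users with zero rates extends (b) to all $K$, up to a constant factor.
The best fraction is therefore $\Theta(1/\sqrt{K})$.

\begin{IEEEproof}
(a) We first show that the gain from concealment is small on average over the
users. Let $x=x^*(S)$, fix a schedule that achieves it, and let
$\script{K}_0$ be the set of reachable users. For $j\in\script{K}_0$, let
$a_{kj}$ be the fraction of $x_j$ that is sent by user $k$, with $a_{kk}=0$.
Define
\[ R_k=2+2\sum_{j\in\script{K}_0}a_{kj}, \qquad\mbox{so that}\quad
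   \sum_{k\in\script{K}}R_k\leq4K. \]
We claim that $\hat{x}_k(S)\leq R_kx_k$. Both sides vanish if
$k\notin\script{K}_0$, so let $k\in\script{K}_0$. Take $S'\preceq_kS$, with
optimum $x'$ and reachable set $\script{K}'$. Note that
$k\in\script{K}'\subseteq\script{K}_0$. Put $\theta_j=x_j'/x_j>0$ for
$j\in\script{K}'$.

Dropping the uploads of user $k$ from the schedule shows that the rates
$(1-a_{kj})x_j$ are achievable under $S'$. In particular, $a_{kj}=1$ for
$j\in\script{K}_0\setminus\script{K}'$. Also, $x'\in\Lambda(S)$. First-order
optimality of $x$ and of $x'$ now gives
\[ \sum_{j\in\script{K}'}\theta_j\leq|\script{K}_0|,\qquad
   \sum_{j\in\script{K}'}\frac{1-a_{kj}}{\theta_j}\leq|\script{K}'|. \]
Add these inequalities. For $j\neq k$, use
$\theta+(1-a)/\theta\geq2\sqrt{1-a}\geq2-2a$. The result is
\[ \theta_k\leq2+|\script{K}_0\setminus\script{K}'|
   +2\sum_{j\in\script{K}'}a_{kj}\leq R_k, \]
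which proves the claim.

Let $v^k$ be the vector with entry $\hat{x}_k(S)$ in position $k$ and zeros
elsewhere. It lies in $\Lambda(S)$, because that set is closed, down-closed,
and contains every $x^*(S')$ with $S'\preceq_kS$. Put
$\lambda_k=\max[1-\sqrt{K}/R_k,0]$. The claim gives
\[ \hat{x}(S)\leq\sqrt{K}\,x+\sum_k\lambda_kv^k. \]
Since $1-p\leq1/(4p)$ for all $p>0$, we have
$\sum_k\lambda_k\leq\sum_kR_k/(4\sqrt{K})\leq\sqrt{K}$. The coefficients on
the right therefore sum to at most $2\sqrt{K}$, and so
$\hat{x}(S)/(2\sqrt{K})\in\Lambda(S)$.

(b) One access point has links to $m$ users, called hubs. Each hub has links
to $2m-1$ further users of its own. These links have rate 1, and all others
have rate 0. They form a tree. By the bipartite matching polytope theorem
\cite[Ch.~18]{schrijver}, non-negative airtimes on them are feasible exactly
when they sum to at most 1 at each device.

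Let one hub hide all of its files, and consider the new optimum. If another
hub has rate $h$, its $2m-1$ users share the remaining airtime $1-h$ equally.
This group contributes
\[ \ln h+(2m-1)\ln\frac{1-h}{2m-1} \]
to the utility. The contribution is strictly decreasing for $h\geq1/(2m)$,
and lowering $h$ only relaxes the constraint at the access point. Hence
$h\leq1/(2m)$ for every other hub. The hiding hub takes the rest of the
airtime of the access point, which exceeds $1/2$. Thus $\hat{x}_k(S)\geq1/2$
for each of the $m$ hubs. Their rates sum to at most 1, so
\eqref{eq:necessary} gives $c\leq2/m=\sqrt{8/K}$.
\end{IEEEproof}

\section{Conclusions}

A tit-for-tat constraint does not by itself give users a reason to reveal
their caches. With matroid interference and regular utilities, full
revelation can be made a dominant strategy while every user keeps half of its
optimal rate, and no larger fraction can be guaranteed. For utilities of
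bounded slope, the sandbox algorithm achieves the same factor online,
relative to the base algorithm, under arbitrary mobility. Without the matroid
structure, the fraction for proportional fairness is of order $1/\sqrt{K}$.

The results concern single users who can hide links but cannot invent them,
and who bear no direct cost for uploading. Collusion and energy costs are not
treated. We also do not know whether the factor $1/2$ can be achieved by an
efficient rule that takes no masks from the users.

\section*{Appendix --- Proof of Lemma \ref{lem:merge}}

Let $r$ be the rank function of the matroid, and write
$z(W)=\sum_{e\in W}z_e$. We use the theorem of Edmonds \cite{edmonds} that
\begin{equation}\label{eq:edmonds}
\script{P}=\{z\geq0 : z(W)\leq r(W)\;\;\forall W\subseteq\script{E}\}.
\end{equation}
It has the following standard consequence. Let $p\geq0$ be a vector of link
weights, and let $J_\tau=\{e:p_e>\tau\}$. If $z$ maximizes $\sum_ep_ez_e$
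over $\script{P}$, then
\begin{equation}\label{eq:tight}
z(J_\tau)=r(J_\tau)\quad\forall\tau\geq0.
\end{equation}
Indeed, $\sum_ep_ez_e=\int_0^\infty z(J_\tau)\,d\tau$, and the greedy
independent set attains the upper bound $r(J_\tau)$ for all $\tau$ at once.
So \eqref{eq:tight} holds for almost every $\tau$. It then holds for every
$\tau$, because $J_{\tau+\delta}=J_\tau$ for all small $\delta>0$.

\begin{IEEEproof}[Proof of Lemma \ref{lem:merge}]
The formula for $x_k[s,\bar{z}]$ is immediate from \eqref{eq:merge}. It
remains to show that $\bar{z}\in\script{P}$. For $e=(n,k)$, write $i(e)=i(k)$
and define
\[ p_e^i=w_k^is_e^i,\qquad \tau_e=p_e^{i(e)},\qquad
   D_e=\{i:s_e^i<s_e^{i(e)}\}. \]
Thus $z^i$ maximizes $\sum_ep_e^iz_e$ over $\script{P}$, $|D_e|\leq d$, and
$i(e)\notin D_e$.

Let $\script{E}'=\{e:s_e^{i(e)}>0\}$. The vector $\bar{z}$ vanishes outside
$\script{E}'$ and satisfies $(d+1)\bar{z}_e\leq z_e^{i(e)}$. By
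\eqref{eq:edmonds} and the monotonicity of $r$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{e\in W}z_e^{i(e)}\leq(d+1)\,r(W)\quad\forall W\subseteq\script{E}'.
\end{equation}

Take $e=(n,k)\in\script{E}'$ and $i\notin D_e$. Then
$s_e^i\geq s_e^{i(e)}>0$. Also $w_k^i\geq w_k^{i(e)}$, with strict inequality
if $i<i(e)$. Therefore
\begin{equation}\label{eq:compare}
p_e^i\geq\tau_e,\quad\mbox{with strict inequality if } i<i(e).
\end{equation}

Fix $W\subseteq\script{E}'$. Order its links by decreasing $\tau_e$. Break
ties by decreasing $i(e)$, and any remaining ties arbitrarily. For
$U\subseteq W$, let $G(U)$ be the set of links of $U$ that are not spanned by
the earlier links of $U$. Then $|G(U)|=r(U)$ and $G(W)\cap U\subseteq G(U)$.
For each copy $i$, define
\[ W_i=\{e\in W:i(e)=i\},\qquad U_i=\{e\in W:i\notin D_e\}. \]
The sets $W_i$ partition $W$, and $W_i\subseteq U_i$. We first show that
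\begin{equation}\label{eq:block}
z^i(W_i)\leq|G(U_i)\cap W_i|.
\end{equation}

Split $W_i$ into non-empty blocks $A=\{e\in W_i:\tau_e=\tau\}$. Each block is
consecutive in the order. Fix one block $A$, let $C$ be the set of links of
$U_i$ that precede it, and let $J=\{e\in\script{E}:p_e^i>\tau\}$. A link
$e\in C$ has either $\tau_e>\tau$, or else $\tau_e=\tau$ and $i(e)>i$. In
both cases \eqref{eq:compare} gives $e\in J$. Thus $C\subseteq J$, while $A$
is disjoint from $J$. Using \eqref{eq:edmonds}, \eqref{eq:tight}, and the
submodularity of $r$,
\begin{align*}
z^i(A)&=z^i(J\cup A)-z^i(J)\\
&\leq r(J\cup A)-r(J)\\
&\leq r(C\cup A)-r(C)=|G(U_i)\cap A|.
\end{align*}
The last equality holds because $C$ and $C\cup A$ are initial segments of
$U_i$. Summing over the blocks proves \eqref{eq:block}.

Now write $G=G(W)$. Since $G\cap U_i\subseteq G(U_i)$ and
$r(U_i)\leq r(W)=|G|$,
\begin{align*}
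|G(U_i)\setminus G|&=r(U_i)-|G\cap U_i|\\
&\leq|G\setminus U_i|=|\{e\in G:i\in D_e\}|.
\end{align*}
Combining this with \eqref{eq:block} gives
\[ z^i(W_i)\leq|G\cap W_i|+|\{e\in G:i\in D_e\}|. \]
Sum over $i$. The first terms add up to $|G|$, and the second terms add up to
$\sum_{e\in G}|D_e|\leq d\,|G|$. Since $|G|=r(W)$, this proves
\eqref{eq:goal}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{neely-mobile}
M.~J. Neely, ``Wireless peer-to-peer scheduling in mobile networks,''
arXiv:1202.4451, 2012.

\bibitem{neely-golubchik}
M.~J. Neely and L.~Golubchik, ``Utility optimization for dynamic peer-to-peer
networks with tit-for-tat constraints,'' in \emph{Proc. IEEE INFOCOM}, 2011.

\bibitem{piatek}
M.~Piatek, T.~Isdal, T.~Anderson, A.~Krishnamurthy, and A.~Venkataramani,
``Do incentives build robustness in BitTorrent?'' in \emph{Proc. NSDI}, 2007.

\bibitem{li-d2d}
J.~Li, R.~Bhattacharyya, S.~Paul, S.~Shakkottai, and V.~Subramanian,
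``Incentivizing sharing in realtime D2D streaming networks: A mean field game
perspective,'' arXiv:1604.02435, 2016.

\bibitem{cole}
R.~Cole, V.~Gkatzelis, and G.~Goel, ``Mechanism design for fair division:
Allocating divisible items without payments,'' in \emph{Proc. ACM EC}, 2013.
arXiv:1212.1522.

\bibitem{ashlagi}
I.~Ashlagi, F.~Fischer, I.~A. Kash, and A.~D. Procaccia, ``Mix and match: A
strategyproof mechanism for multi-hospital kidney exchange,'' \emph{Games and
Economic Behavior}, vol.~91, 2015.

\bibitem{eden-single}
A.~Eden, K.~Goldner, and S.~Zheng, ``Private interdependent valuations,'' in
\emph{Proc. ACM-SIAM SODA}, 2022.

\bibitem{eden-matroid}
A.~Eden, M.~Feldman, S.~Mauras, and D.~Mohan, ``Private interdependent
valuations: New bounds for single-item auctions and matroids,''
arXiv:2402.12017, 2024.

\bibitem{nisan-ronen}
N.~Nisan and A.~Ronen, ``Computationally feasible VCG mechanisms,''
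\emph{Journal of Artificial Intelligence Research}, vol.~29, 2007.

\bibitem{neely-book}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to
Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{rockafellar}
R.~T. Rockafellar, ``Monotone operators and the proximal point algorithm,''
\emph{SIAM Journal on Control and Optimization}, vol.~14, 1976.

\bibitem{schrijver}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{edmonds}
J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Mathematical
Programming}, vol.~1, 1971.

\end{thebibliography}

\end{document}
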